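# On polynomial-time global convergence in the feature-learning regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient descent drives the cross-entropy to zero, at polynomial width and in polynomially many steps, for networks in the mean-field (feature-learning) scaling. The labels are arbitrary. The inputs need only have a fixed separation on the unit sphere, and may far outnumber their dimension. We use no noise, regularisation or re-initialisation, and we do not assume that the dynamics converge. The result covers the ordinary two-layer GELU network with Gaussian initialisation of a sufficiently large constant variance, and has analogues for SiLU and softplus. It persists when the wide layer is followed by a trained, normalised residual stack of any depth.

## 1 Introduction

Neural networks fit their training data while changing their internal features substantially. Optimisation theory has found it difficult to account for both facts at once. Guarantees with polynomial complexity typically keep the weights close to their initial values [1, 11, 12]. Theories in which the features move [6, 17, 24] have not supplied comparable guarantees for general data.

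MacDonald, Valmadre, Saratchandran and Lucey [16] proposed normalisation and skip connections as tools for following gradient descent far from initialisation, as the cross-entropy requires. Three obstacles remain in this programme.

1. *The data must be special.* The analysis of [16], like that of [5], needs linearly independent inputs or embeddings.
2. *The guarantees are conditional or qualitative.* Mean-field theorems such as [6, 7] identify the limit of training provided that one exists, and bound neither time nor width.
3. *Quantitative guarantees change the algorithm.* They add noise [17, 18] or continually insert new neurons [23].

This article removes all three for classification.

1. We replace linear independence by *exposure*, a geometric quantity which input normalisation makes positive for all distinct data.
2. We prove that gradient descent from Gaussian initialisation has loss $O(t^{-1}\log^6t)$, with polynomial width, inverse step size and prefactor (Theorem 5.1). To our knowledge this is the first such bound in the mean-field scaling for arbitrary labels on linearly dependent inputs.
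3. We obtain regularity without tracking the bulk of the network. We follow only those neurons which respond to a single sample, and control them for *every* sequence of backpropagated signals that training could produce.

## 2 Background

### 2.1 Descent and regularity

Let $\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t)$ for a non-negative function $\ell$ on an inner product space, and write $\ell_t=\ell(\theta_t)$. If $\|D^2\ell\|\le1/\eta$ along a step, then the *descent inequality*

$$\ell_{t+1}\le\ell_t-\tfrac\eta2\|\nabla\ell(\theta_t)\|^2\tag{1}$$

holds. As long as (1) holds, summation and Cauchy–Schwarz give

$$\sum_{r<t}\eta\|\nabla\ell(\theta_r)\|^2\le2\ell_0,\qquad\|\theta_t-\theta_s\|^2\le\eta(t-s)\sum_{s\le r<t}\eta\|\nabla\ell(\theta_r)\|^2.\tag{2}$$

A regularity estimate, such as the Polyak–Łojasiewicz inequality [13], bounds the gradient below wherever the loss is large. As observed in [16], the bound may decay with time. If $\|\nabla\ell\|^2$ stays of order at least $T^{-a}$ up to time $\eta t=T$, with $a<1$, then (2) bounds $T$ polynomially.

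### 2.2 The mean-field scaling

In the mean-field scaling a layer of $m$ neurons outputs their average, and distance between parameters is the root mean square over neurons. Changing the output by order one then requires moving the neurons by order one, however large $m$ is. Increasing the width therefore does not preserve the initial tangent kernel, and regularity must come from elsewhere.

## 3 Related works

Polynomial guarantees near initialisation appear in [1, 11], and their limitations are discussed in [8]. Once the logistic loss is small, homogeneity drives it to zero [15, 4]. Proposition 4.9 adapts that argument. Our contribution is the earlier phase, in which the loss must become small.

Chizat and Bach [6, 7] prove that limits of mean-field gradient flows are optimal, and [19] continues this line beyond homogeneous nonlinearities. For residual networks there are conditional [14] and local [2] results. Rates are known for linearly independent inputs or a fixed wide embedding [5], and for weakly correlated data [9]. Noisy dynamics are studied in [17, 18, 21]. Wang [22] treats general architectures beyond the kernel regime, with global optimality for stationary points outside an exceptional set.

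The closest precedent for our softplus argument is Wei, Lee, Liu and Ma [23]. They add fresh neurons to a regularised infinite-width flow, and show that these grow whenever training stalls. We borrow this idea of growth during a stall. In our setting the fresh neurons come from gradient descent itself, and polynomially many neurons suffice.

Some hypotheses are unavoidable. Wide networks have suboptimal local minima [10], and ReLU regression from small initialisation can fail at arbitrarily large width [3].

From [16] we take the layerwise viewpoint and the use of normalised residual blocks. We do not use its convergence theorem. The networks considered there have bounded outputs, so their cross-entropy cannot approach zero. Moreover, the $t^{-3/4}$ estimate in its proof concerns a singular value, whose square is summable.

## 4 Formal framework

Fix distinct unit vectors $x_1,\dots,x_N\in\mathbb R^d$ and labels $y_i\in\{1,\dots,K\}$, where $N,d,K\ge2$. Put

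$$\delta=\min_{i\ne k}|x_i-x_k|,\qquad\tilde x_i=(x_i,1)/\sqrt2.$$

The last coordinate supplies a bias. All proofs are given in the appendix.

**Definition 4.1.** Let $\sigma_1$ be one of

$$\mathrm{GELU}(z)=z\Phi(z),\qquad\mathrm{SiLU}(z)=\frac z{1+e^{-z}},\qquad\mathrm{softplus}(z)=\log(1+e^z),$$

where $\Phi$ is the standard normal distribution function. For a *sharpness* $\beta\ge1$ put $\sigma(z)=\sigma_1(\beta z)/\beta$. A **neuron** is a vector $\xi=(u,v)\in\mathbb R^{d+1}\times\mathbb R^D=\mathbb R^q$. Its preactivations are $z_i=\langle u,\tilde x_i\rangle$, and its outputs are

$$\psi_i(\xi)=\frac v{n(\xi)}\,\sigma(z_i),\qquad n(\xi)=\sqrt{1+|\xi|^2/R^2}.$$

Here $R\in[1,\infty]$, and $R=\infty$ gives an ordinary, unnormalised neuron. The **wide layer** with output scale $\gamma>0$ is

$$h_i=\frac\gamma m\sum_{j=1}^m\psi_i(\xi^j).$$

The substitution $\xi\mapsto\beta\xi$ shows that using sharpness $\beta$ is equivalent to using $\sigma_1$ with initial weights $\beta$ times larger, output scale $\gamma/\beta^2$ and radius $\beta R$.

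The remaining layers have parameters $\vartheta$ and produce the logits $F_i=H_i(\vartheta,h_i)\in\mathbb R^K$. We call the vectors $\nabla_h(H_{i,y_i}-H_{i,k})(\vartheta,h)$, over all $k\ne y_i$, $\vartheta$ and $h$, the *margin gradients* of sample $i$.

**Definition 4.2.** Let $B\ge1$. The $C^2$ maps $H_i$ form a **$B$-admissible head** if:

1. their first and second derivatives have operator norm at most $B$;
2. any two margin gradients of the same sample have inner product at least $1/B$;
3. $|\partial_hH_i(\vartheta,h)\,h-H_i(\vartheta,h)|\le B$ everywhere.

The identity head, which gives a two-layer network, is $1$-admissible. Appendix A shows that suitably scaled normalised residual stacks are admissible, with $B$ independent of their depth and hidden widths.

Let $\pi_i=\mathrm{softmax}(F_i)$, $c_i=-\log\pi_{i,y_i}$ and $\ell=\frac1N\sum_ic_i$. We train all of $\theta=(\xi^1,\dots,\xi^m,\vartheta)$ by gradient descent for the norm

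$$\|\theta\|^2=\|\boldsymbol\xi\|^2+|\vartheta|^2,\qquad\|\boldsymbol\xi\|^2=\frac1m\sum_j|\xi^j|^2.$$

The initial neurons are independent standard Gaussians. The initial $\vartheta$ is arbitrary.

The neurons feel the rest of the network only through the *signal* $p(\theta)$, whose components are $p_i=-\gamma\,\partial\ell/\partial h_i$. Let $\mathcal K_i$ be the convex cone generated by the margin gradients of sample $i$, and put

$$P=2B\gamma,\qquad\rho=\frac1{8B^3},\qquad\mathcal P=\Big\{(p_i)_{i=1}^N:\ p_i\in\mathcal K_i,\ \sum_i|p_i|\le P\Big\}.$$

**Proposition 4.3.** *A gradient step from $\theta$ applies to every neuron the same map*

$$U_p(\xi)=\xi+\eta\nabla\Psi_p(\xi),\qquad\Psi_p=\sum_i\langle p_i,\psi_i\rangle,$$

*with $p=p(\theta)\in\mathcal P$. Moreover $|p_i|\ge\gamma(1-e^{-c_i})/(BN)$, and $\langle a,a'\rangle\ge4\rho|a||a'|$ for all $a,a'\in\mathcal K_i$.*

A **driven trajectory** is a sequence $\xi_{t+1}=U_{p_t}(\xi_t)$ with arbitrary signals $p_t\in\mathcal P$.

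**Definition 4.4.** The **exposure** of the data is

$$\omega=\min_i\mathbb P\big(\langle g_i,\tilde x_k\rangle<0\text{ for all }k\ne i\big),$$

where $g_i$ is a standard Gaussian vector in $\tilde x_i^\perp$.

Thus $\omega$ bounds the chance that a random neuron on the threshold of one sample is inactive on all the others. This is where input normalisation matters: a sample interior to the convex hull of the others could never be isolated in this way.

**Proposition 4.5.** *One has $\omega\ge\max\{\frac18(2N)^{-16/\delta^2},\ (\delta/14)^d\}$.*

From now on, $S$ is any number with

$$S\ge\max\{N,K,d,1/\delta,1/\omega,\gamma,1/\gamma\}.$$

The letter $C$ denotes sufficiently large constants depending only on $B$ and $D$. We write $X\lesssim Y$ for $X\le S^CY$.

### 4.1 Smoothness

**Proposition 4.6.** *The descent inequality (1) holds for the step from $\theta$ in either of the following cases.*

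1. *The activation is GELU or SiLU, $R=\infty$, $\beta\le S$, and $\eta\sqrt m\,\min\{1,\ell(\theta)\}(1+\|\boldsymbol\xi\|)^2\le S^{-C}$.*
2. *The activation is softplus, $R\le S$, and $\eta\beta\le S^{-C}$. In this case also $\sum_i|p_i(\theta)-p_i(\theta')|\lesssim\|\theta-\theta'\|$ for all $\theta,\theta'$.*

### 4.2 Regularity

GELU and SiLU each have a negative minimum. A neuron which sits in this minimum on one sample, and far to its left on all others, can be held in place by that sample's own signal. It then keeps contributing to the gradient.

**Theorem 4.7.** *Let $R=\infty$, $\beta\le S$, $T\ge S^C$ and $\eta\le T^{-2}$. Suppose the activation is GELU with $\beta\delta^2\ge40$, or SiLU with $\beta\delta^2\ge68\sqrt{\log T}$. For each $i$ there is a set $\mathcal D_i\subset\mathbb R^q$, of Gaussian measure $\gtrsim T^{-1/2}$, such that every driven trajectory starting in $\mathcal D_i$ satisfies*

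$$|\nabla\Psi_p(\xi_t)|\ge\frac{|p_i|}{20\beta}-PT^{-3}\qquad\text{for all }p\in\mathcal P\text{ and }\eta t\le T.$$

Softplus is monotone and offers no such trap. Instead, neurons leave its flat tail so slowly that new ones keep arriving throughout training.

**Theorem 4.8.** *Let the activation be softplus, with $R\le S$, $\beta\ge S^C$, $\eta\le\beta^{-2}$ and $m\ge\eta^{-28}$. There are sets $\mathcal T_i^+\subset\mathbb R^q$ with the following properties.*

1. *For $\xi\in\mathcal T_i^+$ and $p\in\mathcal P$, one has $|\xi|\lesssim1$ and $\Psi_p(\xi)+\beta^{-20}\gtrsim|p_i|$.*
2. *With probability at least $1-\frac12e^{-\sqrt m}$, simultaneously for every sequence of signals, every $i$ and every $t$ with $\eta t\le\beta^{15}$, a fraction $\gtrsim\beta^{-17}$ of the neurons lies in $\mathcal T_i^+$ at step $t$.*

These theorems will bring the loss below $\epsilon_0=e^{-3B-1}/(2N)$. From there on, scaling up the network is a descent direction.

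**Proposition 4.9.** *Suppose that $R=\infty$, or that the activation is softplus and $\gamma R\le\beta$. Suppose that $\ell_{t_0}\le\epsilon_0$ and $1+\|\boldsymbol\xi_{t_0}\|\le r_*$, and that (1) holds at every point where $\ell\cdot(1+\|\boldsymbol\xi\|)^2\le10^4r_*^2$. Then*

$$\ell_t\le16r_*^2\,\frac{\log^6(\eta t)}{\eta t}\qquad\text{whenever }t\ge2t_0\text{ and }\eta t\ge e.$$

## 5 Main theorem

**Theorem 5.1.** *There is a constant $C=C(B,D)$ with the following property. Take any data and labels as in Section 4, any $B$-admissible head, and any row of the table.*

| Activation | Normalisation | Sharpness | Width and step size |
|---|---|---|---|
| GELU | $R=\infty$ | $40/\delta^2\le\beta\le S$ | $m\ge S^C,\ \eta\le1/m$ |
| SiLU | $R=\infty$ | $C\sqrt{\log S}/\delta^2\le\beta\le S$ | $m\ge S^C,\ \eta\le1/m$ |
| softplus | $1\le R\le S$ | $\beta\ge S^C$ | $\eta\le\beta^{-2},\ m\ge\eta^{-28}$ |

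*Then, with probability at least $1-e^{-\sqrt m}$ over the initial neurons, gradient descent satisfies*

$$\ell_t\le(S\beta)^C\,\frac{\log^6(\eta t)}{\eta t}\qquad\text{for all }t\text{ with }\eta t\ge(S\beta)^C.$$

*Idea of proof.* While the loss exceeds $\epsilon_0$, some sample has a signal of size $\gtrsim1$. For GELU and SiLU, Theorem 4.7 then gives $\|\nabla\ell\|^2\gtrsim T^{-1/2}$ up to time $T$. This contradicts (2) for a polynomially large $T$.

For softplus, the fraction $\beta^{-17}$ in Theorem 4.8 is too small for a direct contradiction over a time $\beta^{15}$. However, (2) provides a long window in which the parameters hardly move, so that the signal is almost constant. Every neuron arriving in this window climbs an almost fixed, almost homogeneous potential, and cannot stop before the window ends. The arrivals accumulate, and together they move more than the choice of window permits.

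In both cases Proposition 4.9 completes the argument. ∎

## 6 Implications

### 6.1 Ordinary networks

**Corollary 6.1.** *Fix $K$, a lower bound $\delta_0>0$ on the separation, and $s\ge40/\delta_0^2$. Consider*

$$F(x)=\frac1m\sum_{j=1}^mv_j\,\mathrm{GELU}(\langle u_j,\tilde x\rangle),$$

*with all weights drawn independently from $N(0,s^2)$. For a width $m=\mathrm{poly}(N,d)$ and any labels, the following holds with probability at least $1-e^{-\sqrt m}$. For every $\epsilon\in(0,\frac12)$, Euclidean gradient descent on both layers with learning rate $1$ reaches loss $\epsilon$ within $\mathrm{poly}(N,d)\,\epsilon^{-1}\log^6(1/\epsilon)$ steps.*

The degree of the polynomials depends on $\delta_0$, but $s$ is independent of $N$ and $d$. A small random Fourier encoding [20] gives any dataset a constant separation.

**Proposition 6.2.** *Let $\bar x_1,\dots,\bar x_N$ be points of any Euclidean space with pairwise distances at least $\bar\delta$. Draw $g_1,\dots,g_k$ independently from $N(0,4\bar\delta^{-2}I)$, and put*

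$$x_i=k^{-1/2}\big(\cos\langle g_l,\bar x_i\rangle,\ \sin\langle g_l,\bar x_i\rangle\big)_{l\le k}.$$

*Then $|x_i|=1$, and $\delta\ge1$ with probability at least $1-N^2e^{-k/16}$.*

Thus $O(\log N)$ fixed coordinates make Corollary 6.1 applicable to every dataset of distinct points.

### 6.2 Distance from initialisation

For the identity head, $|F_i|\le\gamma(1+\|\boldsymbol\xi\|)^2$. When $N\ell\le1$, every margin is at least $\log\frac1{2N\ell}$. Hence

$$(1+\|\boldsymbol\xi_t\|)^2\ge\frac1{2\gamma}\log\frac1{2N\ell_t}.$$

The trajectories in Theorem 5.1 therefore leave every ball, at a time $\eta t$ bounded independently of the width. The theorem also allows $\gamma=1/S$. In that case the neurons must reach norm of order $\sqrt S$ before the loss even falls to $\epsilon_0$.

## 7 Discussion

The exponents are large, and we have not optimised them. The lower bounds on $\beta$ are needed by our proofs, so GELU with arbitrarily small initial variance remains open. For softplus we also need the normalisation $n(\xi)$, which differs from the usual weight normalisation.

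The cross-entropy matters because each sample's signal stays in an acute cone. Residuals for the square cost can change sign, and our argument does not cover that case. The cone condition also restricts the head, and the constants depend on its input dimension $D$. As in [16], a single layer supplies the regularity while skip connections transmit it.

The theorem cannot extend to every initialisation, since the zero parameter is stationary for a two-layer GELU network. Finally, we make no claim about generalisation.

## 8 Conclusion

We proved polynomial-time, polynomial-width global convergence of unmodified gradient descent in the feature-learning scaling. Input normalisation lets individual neurons isolate individual samples. The sign structure of the cross-entropy keeps enough of these neurons available, whatever the rest of the network does.

## References

[1] Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

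[2] R. Barboni, G. Peyré and F.-X. Vialard. On global convergence of ResNets: from finite to infinite width using linear parameterization. NeurIPS, 2022.

[3] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.

[4] N. Chatterji, P. Long and P. Bartlett. When does gradient descent with logistic loss interpolate using deep networks with smoothed ReLU activations? COLT, 2021.

[5] Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.

[6] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[7] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

[8] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

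[9] L. Dana, F. Bach and L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. 2025.

[10] T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[11] S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.

[12] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[13] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[14] Y. Lu, C. Ma, Y. Lu, J. Lu and L. Ying. A mean field analysis of deep ResNet and beyond. ICML, 2020.

[15] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[16] L. E. MacDonald, J. Valmadre, H. Saratchandran and S. Lucey. On skip connections and normalisation layers in deep optimisation. NeurIPS, 2023. arXiv:2210.05371.

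[17] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[18] A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.

[19] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[20] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[21] M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

[22] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.

[23] C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

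[24] G. Yang and E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.

## A Examples of admissible heads

Let $\nu(a)=a/\sqrt{1+|a|^2}$, using the Frobenius norm when $a$ is a matrix. A **normalised residual stack** of depth $L$ and gain $G$ is given by

$$h^0=h,\qquad h^l=h^{l-1}+\frac GL\,g_l\big(\vartheta_l,x_i,\nu(h^{l-1})\big).$$

For $|a|\le1$ we require that $g_l(\vartheta_l,x_i,a)$ is $C^2$ in $(\vartheta_l,a)$, that it and its first two derivatives are bounded by $B_0$, and that $\|\partial_ag_l\|\le1$. The weight-normalised branch $\nu(V)\tanh\big(\nu(W)(a,x,1)\big)$ qualifies at every hidden width, with an absolute constant $B_0$.

**Proposition A.1.** *The stack is admissible, with $B$ depending only on $B_0$ and $G$, in either of the following cases.*

1. *$D\ge K$, the logits are the first $K$ coordinates of $h^L$, and $G\le1/6$.*
2. *$D=1$, $K=2$, the logits are $(h^L,-h^L)$, and $G\le L/2$.*

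*Proof.* One has $\|D\nu\|\le1$, $\|D^2\nu\|\le5$ and $|D\nu(a)a|\le1$. Let dots denote derivatives along a line in $(\vartheta,h)$. For a constant $C'=C'(B_0,G)$,

$$|\dot h^l|\le(1+\tfrac GL)|\dot h^{l-1}|+\tfrac{C'}L|\dot\vartheta_l|,\qquad|\ddot h^l|\le(1+\tfrac GL)|\ddot h^{l-1}|+\tfrac{C'}L\big(|\dot h^{l-1}|+|\dot\vartheta_l|\big)^2.$$

Iterating these inequalities proves condition 1 of Definition 4.2.

The Jacobian $J_l$ of block $l$ satisfies $\|J_l-I\|\le G/L$ and $|J_lh^{l-1}-h^l|\le G(1+B_0)/L$. Thus $J=J_L\cdots J_1$ satisfies $|Jh-h^L|\le G(1+B_0)e^G$, which proves condition 3.

In case 1, $\|J-I\|\le\varepsilon:=e^{1/6}-1$. Writing $\mathbf 1_k$ for the coordinate vectors, each margin gradient is within $\sqrt2\varepsilon$ of some $\mathbf 1_{y_i}-\mathbf 1_k$. Two of them therefore have inner product at least $1-4\varepsilon-2\varepsilon^2>1/5$. In case 2, $J\ge(1-G/L)^L\ge e^{-2G}$. Condition 2 follows in both cases. ∎

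## B Proofs

Write $\mathbb G$ for standard Gaussian measure. For a measurable set $A$ and a vector $a$, Cauchy–Schwarz applied to $\mathbb G(A)=\int_{A+a}e^{\langle a,x\rangle-|a|^2/2}\,d\mathbb G(x)$ gives

$$\mathbb G(A+a)\ge\mathbb G(A)^2e^{-|a|^2}.\tag{3}$$

The unit vector $f_i=(x_i,-1)/\sqrt2$ is orthogonal to $\tilde x_i$, and

$$\langle f_i,\tilde x_k\rangle=-\tfrac14|x_i-x_k|^2,\qquad\langle\tilde x_i,\tilde x_k\rangle=1-\tfrac14|x_i-x_k|^2\in[0,1].\tag{4}$$

When a sample $i$ is fixed, we write $\xi=(z,w,v)$, where $z=z_i$ and $w=u-z\tilde x_i$. These three components are independent under $\mathbb G$. We also fix a unit vector $e_i\in\mathcal K_i$.

We use Chernoff's bound in the following form. If $\mathbb G(A)\ge2\mu$, then at least $\mu m$ initial neurons lie in $A$, except with probability $e^{-\mu m/4}$.

The exponents implicit in $\lesssim$ never depend on those in the hypotheses $T\ge S^C$ and $\beta\ge S^C$. The latter are chosen last.

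**Proof of Proposition 4.3.** The $j$-th component of $\nabla\ell$ is $m\,\partial\ell/\partial\xi^j=-\nabla\Psi_p(\xi^j)$. Also

$$p_i=\frac\gamma N\sum_{k\ne y_i}\pi_{i,k}\,a_{ik},$$

where the $a_{ik}$ are margin gradients and the weights $\pi_{i,k}$ sum to $1-e^{-c_i}$. Margin gradients have norm at most $\sqrt2B$. So two non-negative combinations $a,a'$ of them, with total weights $s,s'$, satisfy $|a|\le\sqrt2Bs$, $|a'|\le\sqrt2Bs'$ and $\langle a,a'\rangle\ge ss'/B$. All the assertions follow. ∎

**Proof of Proposition 4.5.** Write $g_i=sf_i+(g',0)$ with $g'\perp x_i$. By (4),

$$\langle g_i,\tilde x_k\rangle=-\tfrac s4|x_i-x_k|^2+\tfrac1{\sqrt2}\langle g',x_k-x_i\rangle.$$

Put $\tau=\sqrt{2\log(2N)}$. With probability at least $1/2$, one has $\langle g',x_k-x_i\rangle\le\tau|x_k-x_i|$ for all $k$. It then suffices that $s>2\sqrt2\tau/\delta$. By (3), this independent event has probability at least $\frac14(2N)^{-16/\delta^2}$.

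It also suffices that $g_i/|g_i|$ lies within $\delta/6$ of $f_i$, since then $s\ge\frac23|g_i|$ and $|g'|\le\frac\delta6|g_i|$. The unit sphere of $\tilde x_i^\perp$ is covered by $(1+12/\delta)^d\le(14/\delta)^d$ caps of this radius, which gives the second bound. ∎

**Lemma B.1.** *For softplus,*

$$0<\sigma'\le\min\{1,e^{\beta z}\},\quad\sigma''=\beta\sigma'(1-\sigma'),\quad0\le\sigma-z\sigma'\le\tfrac1\beta,\quad0<\sigma\le(z_++\tfrac2\beta)\sigma'.$$

*If $R<\infty$, then $b(\xi)=v/n(\xi)$ satisfies $|b|\le R$, $\|Db\|\le2/n$ and $\|D^2b\|\le5/(Rn^2)$. Moreover $\|D\psi_i\|\le5R$, $\|D^2\psi_i\|\le15R\beta$, and*

$$\big|D\psi_i(\xi)\xi-(1+n^{-2})\psi_i(\xi)\big|\le R/\beta.\tag{5}$$

*Proof.* One has $\sigma'=(1+e^{-\beta z})^{-1}$, and $\beta(\sigma-z\sigma')$ is the binary entropy of $\sigma'$. This gives the first three relations. The fourth follows from $\sigma\le e^{\beta z}/\beta$ when $z\le0$, and from the third together with $\sigma'\ge1/2$ when $z\ge0$.

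The bounds on $b$ follow from $|\xi|\le Rn$, $|\nabla n^{-1}|\le1/(Rn^2)$ and $\|\nabla^2n^{-1}\|\le3/(R^2n^3)$. The product rule and $\sigma(z_i)\le2Rn$ give the bounds on $\psi_i$. Finally $Db(\xi)\xi=b/n^2$, so the left side of (5) equals $|b|\,|z_i\sigma'(z_i)-\sigma(z_i)|$. ∎

**Proof of Proposition 4.6.** Put $\bar c_i=1-e^{-c_i}$ and $\bar\ell=\frac1N\sum_i\bar c_i\le\min\{1,\ell\}$. As a function of $F_i$, the cost $c_i$ has gradient and Hessian of norm at most $2\bar c_i$, and $\log\bar c_i$ is $2$-Lipschitz. The chain rule gives

$$\|\nabla\ell\|\lesssim\bar\ell\max_i(1+\|Dh_i\|),\qquad\|D^2\ell\|\lesssim\bar\ell\max_i\big(1+\|Dh_i\|^2+\|D^2h_i\|\big).$$

In case 2, Lemma B.1 gives $\|Dh_i\|\lesssim1$ and $\|D^2h_i\|\lesssim\beta$. This proves (1). It also proves the Lipschitz bound, since $p_i$ is a function of $(\vartheta,h_i)$ with Lipschitz constant $\lesssim1$.

In case 1, $|\sigma(z)|\le|z|$, $|\sigma'|\le2$ and $|\sigma''|\le\beta$. Put $r=1+\|\boldsymbol\xi\|$. Cauchy–Schwarz gives $\|Dh_i\|\lesssim r$, and $\max_j|\xi^j|\le\sqrt m\,r$ gives $\|D^2h_i\|\lesssim\sqrt m\,r$. The step has length $\lesssim\eta r\bar\ell$, hence at most $1$, so these bounds persist along it. The logits change by $\lesssim\eta r^2\bar\ell$, so each $\bar c_i$ at most doubles. Therefore $\|D^2\ell\|\lesssim\sqrt m\,r^2\bar\ell$ along the step, which makes $\|D^2\ell\|$ at most $1/\eta$. ∎

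**Proof of Theorem 4.7.** The activation $\sigma_1$ has a unique minimiser $z^*$, approximately $-0.752$ for GELU and $-1.278$ for SiLU. We use four elementary facts.

- The derivative $\sigma_1'(\zeta)$ has the sign of $\zeta-z^*$, and $|\sigma_1''|\le1$.
- On the negative axis, $|\sigma_1|\le1$.
- If $|\zeta-z^*|\le\frac12$, then $\zeta<0$ and $\sigma_1(\zeta)\le-\frac1{20}$.
- For $\zeta\le-1$, both $|\sigma_1|$ and $|\sigma_1'|$ are at most $e^{-\zeta^2/4}$ for GELU, and at most $e^{\zeta/2}$ for SiLU.

Put $\Gamma=\sqrt{12\log T}$ for GELU and $\Gamma=6\log T$ for SiLU. Then $|\sigma_1|,|\sigma_1'|\le T^{-3}$ on $(-\infty,-\Gamma]$. Define

$$\mathcal D_i=\big\{|\beta z-z^*|\le\tfrac14,\quad|v+e_i|\le\rho,\quad\beta\langle w,\tilde x_k\rangle\le-\Gamma-1\ \text{ for all }k\ne i\big\}.$$

*Measure.* The conditions on $z$ and $v$ have probability $\gtrsim1$. By (4), the condition on $w$ holds on the translate of the event in Definition 4.4 by $a=4(\Gamma+1)f_i/(\beta\delta^2)$. The hypothesis on $\beta$ gives

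$$|a|^2\le\frac{64\Gamma^2}{\beta^2\delta^4}\le\tfrac12\log T.$$

So (3) yields $\mathbb G(\mathcal D_i)\gtrsim\omega^2T^{-1/2}\gtrsim T^{-1/2}$.

*Confinement.* We show by induction that, for $\eta t\le T$,

$$|\beta z_t-z^*|\le\tfrac12,\qquad|w_t-w_0|\le1/\beta,\tag{6}$$

where subscripts $s$ and $t$ denote steps. Assume (6) at all steps $s<t$. At these steps $z<0$, so by (4) every other sample $k$ has preactivation at most $\langle w,\tilde x_k\rangle\le-\Gamma/\beta$. All preactivations are thus negative, and so $|v_s|\le2+PT$.

The samples $k\ne i$ displace the neuron by at most $\eta P(3+PT)T^{-3}$ per step. The sum of these displacements is $\lesssim1/T$, hence at most $\min\{\rho,1/(4\beta)\}$.

Sample $i$ does not move $w$. Since $\sigma(z_s)<0$, it adds an element of $\mathcal K_i$ to $-v$. Thus $-v_s$ stays within $2\rho$ of $e_i+\mathcal K_i$, and Proposition 4.3 gives $\langle p_{s,i},v_s\rangle\le0$. The effect of sample $i$ on $\zeta=\beta z$ is therefore

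$$\zeta\mapsto\zeta-\alpha_s\sigma_1'(\zeta),\qquad\alpha_s=-\eta\beta\langle p_{s,i},v_s\rangle\in[0,1].$$

By the first fact, this does not increase $|\zeta-z^*|$. Only the other samples can increase the quantities in (6), so (6) holds at step $t$.

Finally, under (6), the vector $\nabla_v\Psi_p=\sum_k\sigma(z_k)p_k$ has norm at least $|p_i|/(20\beta)-PT^{-3}$. ∎

For the next two lemmas assume the hypotheses of Theorem 4.8, fix $i$, and put

$$T=\beta^{15},\qquad\lambda=\beta^{-20},\qquad\Delta=\frac{\rho\,\omega\,\delta}{1000\,Nq}.$$

Since $\Delta\gtrsim1$, we may assume $\beta\Delta\ge\sqrt\beta$. Define

$$\Omega_i=\big\{(w,v):\ |v-e_i|\le\rho,\ \ |w|^2\le4d/\omega,\ \ \langle w,\tilde x_k\rangle\le-7\Delta\text{ for all }k\ne i\big\},$$

$$\mathcal T_i=[\Delta,2\Delta]\times\Omega_i,\qquad\mathcal C_i=\big\{|z|\le3\Delta,\ \ \mathrm{dist}((w,v),\Omega_i)\le3\Delta\big\}.$$

Let $\mathcal T_i^+\subset\mathcal C_i$ be the closed $\Delta/2$-neighbourhood of $\mathcal T_i$.

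By (4), each $\langle w,\tilde x_k\rangle$ has standard deviation at least $\delta/2$, hence density at most $1/\delta$. Together with Markov's inequality, this shows that the conditions on $w$ have probability at least $\omega-7N\Delta/\delta-\omega/4\ge\omega/2$. Therefore $\mathbb G(\mathcal T_i)\gtrsim1$.

By Lemma B.1, for all $p\in\mathcal P$,

$$\eta|\nabla\Psi_p|\le\frac1{100\beta},\qquad\eta\|\nabla^2\Psi_p\|\le\frac1{100}.\tag{7}$$

In particular each $U_p$ is a diffeomorphism of $\mathbb R^q$ with symmetric positive definite derivative.

**Lemma B.2.** *Let $\xi\in\mathcal C_i$ and $p\in\mathcal P$. Put $A=\langle p_i,b(\xi)\rangle$ and $\hat x=(\tilde x_i,0)\in\mathbb R^q$. Then $2\rho|p_i|/n\le A\le PR$, and*

$$\Psi_p\ge A\sigma(z)-\lambda,\qquad|\nabla\Psi_p-A\sigma'(z)\hat x|\le\tfrac1{100}A\sigma'(z)+\lambda,$$

$$\operatorname{tr}\nabla^2\Psi_p\le A\sigma''(z)+A\sigma'(z)/\Delta+\lambda.$$

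*Proof.* On $\mathcal C_i$ every other preactivation is at most $3\Delta-7\Delta+3\Delta=-\Delta$. By Lemma B.1, the other samples contribute $\lesssim\beta e^{-\beta\Delta}$, and hence at most $\lambda$, to the value, gradient and Laplacian of $\Psi_p$.

Since $|v-e_i|\le2\rho$, Proposition 4.3 gives $\langle p_i,v\rangle\ge2\rho|p_i|$. This proves the lower bound on $A$. Lemma B.1 then gives $A\le PR$, $|\nabla A|\le A/\rho$, $\|\nabla^2A\|\le3A/\rho$ and $\sigma(z)\le4\Delta\sigma'(z)$. The remaining claims follow from the choice of $\Delta$ and the identities

$$\nabla(A\sigma)=A\sigma'\hat x+\sigma\nabla A,\qquad\operatorname{tr}\nabla^2(A\sigma)=A\sigma''+2\sigma'\langle\hat x,\nabla A\rangle+\sigma\operatorname{tr}\nabla^2A.\qquad∎$$

**Lemma B.3.** *Let $p_0,\dots,p_{t-1}\in\mathcal P$ with $\eta t\le T$, and let $U=U_{p_{t-1}}\circ\cdots\circ U_{p_0}$. Then $\mathbb G(U^{-1}\mathcal T_i)\gtrsim\beta^{-17}$.*

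*Proof.* Take a driven trajectory with $\xi_t\in\mathcal T_i$. In this proof the subscripts $r,s,t$ denote steps. We follow the trajectory backwards, and then change variables.

*Step 1: the past lies in $\mathcal C_i$.* We prove by downward induction on $s$ that

$$-\Delta\le z_s\le\tfrac52\Delta,\qquad|(w_s,v_s)-(w_t,v_t)|\le\Delta.\tag{8}$$

Assume (8) at steps $s+1,\dots,t$. By (7), $\xi_s\in\mathcal C_i$ as well. For $s\le r<t$, Lemma B.2 gives

$$|\xi_{r+1}-\xi_r-a_r\hat x|\le\tfrac1{100}a_r+\eta\lambda,\qquad a_r:=\eta A_r\sigma'(z_r)\ge0.\tag{9}$$

Summing gives $0.99\sum_ra_r-T\lambda\le z_t-z_s\le5\Delta$. Since $T\lambda\le\Delta/100$, we obtain $\sum_ra_r\le6\Delta$ and $z_s\le\frac52\Delta$. The second inequality in (8) then follows from (9).

For the lower bound on $z_s$, put $E_r=e^{-\beta z_r}$. Since $\sigma'(z_r)E_r\le1$, (9) gives

$$E_r-E_{r+1}\le\beta E_r(z_{r+1}-z_r)\le2PR\beta\eta+\beta\eta\lambda E_r.$$

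Thus $E^*=\max_{s\le r\le t}E_r$ satisfies $E^*\le1+2PR\beta T+\beta T\lambda E^*$. As $\beta T\lambda=\beta^{-4}$,

$$E^*\lesssim\beta^{16}.\tag{10}$$

In particular $E^*\le e^{\beta\Delta}$, so $z_s\ge-\Delta$. This closes the induction. It also follows from (9) that $|\xi_t-\xi_0|\le7\Delta$.

*Step 2: the Jacobian.* Put $\varphi=\log\sigma'$. Then $\varphi'=\sigma''/\sigma'\in(0,\beta)$ and $|(\log\varphi')'|\le\beta$. The inequality $\log\det(I+X)\le\operatorname{tr}X$ for positive definite $I+X$, together with Lemma B.2, gives

$$\log\det DU(\xi_0)\le\sum_ra_r\varphi'(z_r)+7.$$

The mean value theorem, (7) and (9) give

$$\varphi(z_{r+1})-\varphi(z_r)\ge0.99^2\,a_r\varphi'(z_r)-\beta\eta\lambda.$$

The left sides sum to at most $-\varphi(z_0)=\log(1+E_0)$. Since $0.99^{-2}<17/16$, (10) yields $\det DU(\xi_0)\lesssim\beta^{17}$.

*Step 3: change of variables.* We have $|\xi_t|\le5\sqrt{d/\omega}$ and $|\xi_t-\xi_0|\le7\Delta$. By the choice of $\Delta$, the Gaussian density $\phi$ satisfies $\phi(\xi_0)\ge\phi(\xi_t)/2$. Hence

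$$\mathbb G(U^{-1}\mathcal T_i)=\int_{\mathcal T_i}\frac{\phi(U^{-1}\xi)}{\det DU(U^{-1}\xi)}\,d\xi\gtrsim\beta^{-17}\,\mathbb G(\mathcal T_i)\gtrsim\beta^{-17}.\qquad∎$$

**Proof of Theorem 4.8.** On $\mathcal T_i^+$ we have $|\xi|\lesssim1$ and $\sigma(z)\ge z\ge\Delta/2$. So property 1 follows from Lemma B.2.

The signals produced by training depend on the initial neurons, so property 2 needs a union bound. Put $M=\lfloor T/\eta\rfloor$ and $|p|_1=\sum_i|p_i|$. By (7) and Lemma B.1,

$$|U_p(\xi)-U_{p'}(\xi')|\le2|\xi-\xi'|+|p-p'|_1.$$

Choose a net in $\mathcal P$ of mesh $2^{-M-1}\Delta$, with at most $(1+2^{M+2}P/\Delta)^{ND}$ points. Rounding each signal to the net changes a driven trajectory by at most $\Delta/2$ during the first $M$ steps. It therefore suffices to prove the claim for sequences from the net, with $\mathcal T_i$ in place of $\mathcal T_i^+$.

The logarithm of the number of choices of $i$, $t$ and such a sequence is $\lesssim M^2$. It is therefore at most $\beta^{31}\eta^{-2}\le m^{5/8}$. Write the bound in Lemma B.3 as $2\mu$, so that $\mu/4\ge\beta^{-18}\ge m^{-9/28}$. By Chernoff's bound, the total failure probability is at most $\exp(m^{5/8}-m^{19/28})\le\frac12e^{-\sqrt m}$. ∎

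**Proof of Proposition 4.9.** Define a direction $\Xi$ with zero head component. Its neuron components are $(0,v^j)$ if $R=\infty$, and $\xi^j/(1+n(\xi^j)^{-2})$ otherwise. Then $\|\Xi\|\le\|\boldsymbol\xi\|$. Also $|Dh_i[\Xi]-h_i|\le1$, by linearity in $v$ in the first case and by (5) in the second. Admissibility gives $|DF_i[\Xi]-F_i|\le2B$.

Suppose $\ell\le\epsilon_0$, and put $\Lambda=\log(e\epsilon_0/\ell)\ge1$. Then $c_i\le N\ell\le1$, so $e^{F_{i,k}-F_{i,y_i}}\le e^{c_i}-1\le2N\ell$ for $k\ne y_i$. The derivative of each margin along $\Xi$ is therefore at least $\log\frac1{2N\ell}-3B=\Lambda$. Since $1-e^{-c_i}\ge c_i/2$,

$$\|\nabla\ell\|\,\|\boldsymbol\xi\|\ge-D\ell[\Xi]\ge\tfrac12\ell\Lambda.\tag{11}$$

Let $r_t$ be $r_*$ plus the length of the parameter path from step $t_0$ to step $t$, so that $r_t\ge1+\|\boldsymbol\xi_t\|$. We show by induction that $\ell_t\le\epsilon_0$ and $r_t\le r_*\Lambda_t^4$.

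If these hold at step $t$, then $\ell_tr_t^2\le r_*^2e^{-\Lambda_t}\Lambda_t^8\le10^4r_*^2$, so (1) applies. Combining it with (11),

$$\Lambda_{t+1}-\Lambda_t\ge\frac{\ell_t-\ell_{t+1}}{\ell_t}\ge\frac{\Lambda_t}4\cdot\frac{r_{t+1}-r_t}{r_t}.$$

Bernoulli's inequality gives $\Lambda_{t+1}\ge\Lambda_t(r_{t+1}/r_t)^{1/4}$, which closes the induction.

Now (11) gives $\|\nabla\ell(\theta_t)\|\ge\ell_t/(2r_*\Lambda_t^3)$. By (1), $1/\ell_{t+1}-1/\ell_t\ge\eta/(8r_*^2\Lambda_t^6)$. As $\Lambda_t$ is increasing, $\ell_t\le16r_*^2\Lambda_t^6/(\eta t)$ for $t\ge2t_0$. Either $\ell_t\le1/(\eta t)$ or $\Lambda_t\le\log(\eta t)$, and the result follows in both cases. ∎

**Proof of Theorem 5.1.** By the chi-squared tail bound, $\|\boldsymbol\xi_0\|^2\le4q$ except with probability $e^{-m}$. We work on this event. Since $|\psi_i|\le|v|(1+|u|)$ and $|H_i|\le B(1+|h|)$, we have $\ell_0\lesssim1$. By Proposition 4.3,

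$$\ell(\theta)>\epsilon_0\quad\Longrightarrow\quad|p_i(\theta)|\gtrsim1\text{ for some }i.\tag{12}$$

*GELU and SiLU.* Put $T=S^{C_1}$ with $C_1$ large, and $M=\lfloor T/\eta\rfloor$. Take the constant in the theorem to be at least $\max\{6C_1,68\sqrt{C_1}\}$. Then $m\ge T^6$ and Theorem 4.7 applies. By Chernoff's bound, except with probability $\frac12e^{-\sqrt m}$, each $\mathcal D_i$ contains a fraction $\gtrsim T^{-1/2}$ of the initial neurons.

If (1) holds before step $t\le M$, then (2) gives

$$1+\|\boldsymbol\xi_t\|\le1+2\sqrt q+\sqrt{2T\ell_0}\le T.$$

Since $\eta\sqrt m\,T^2\le1/T$, Proposition 4.6 gives (1) at step $t$ too. So (1) holds up to step $M$.

Suppose $\ell_M>\epsilon_0$. Then (12) and Theorem 4.7 give $\|\nabla\ell(\theta_t)\|^2\gtrsim T^{-1/2}$ for all $t\le M$. By (2), $T^{1/2}\lesssim1$, which is false for large $C_1$. Hence $\ell_M\le\epsilon_0$. Proposition 4.9 now applies with $t_0=M$ and $r_*=T$, its descent hypothesis again following from Proposition 4.6.

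*Softplus.* Here (1) holds everywhere by Proposition 4.6. Work on the event of Theorem 4.8. Put $M=\lfloor\beta^{15}/\eta\rfloor$ and $W=\lceil\beta^4/\eta\rceil$, and suppose for a contradiction that $\ell_M>\epsilon_0$.

*Step 1: a window with almost constant signal.* The first $M$ steps contain at least $\beta^{11}/5$ disjoint windows of $2W$ steps. By (2), one of them, starting at a step $s$, satisfies

$$\sum_{s\le t<s+2W}\eta\|\nabla\ell(\theta_t)\|^2\lesssim\beta^{-11}.\tag{13}$$

In this window $\|\theta_t-\theta_s\|\lesssim\beta^{-7/2}$, again by (2). Put $\Psi=\Psi_{p(\theta_s)}$. Proposition 4.6 and Lemma B.1 give, throughout the window,

$$\sup_\xi|\nabla\Psi_{p(\theta_t)}(\xi)-\nabla\Psi(\xi)|\le\beta^{-3}.\tag{14}$$

By (12) and Theorem 4.8, there are a sample $i$ and numbers $\Psi_0\gtrsim1$ and $1\le r_0\lesssim1$ such that $\Psi\ge\Psi_0$ and $|\xi|\le r_0$ on $\mathcal T_i^+$. Also $\Psi\lesssim1$ on that set.

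*Step 2: arriving neurons keep moving.* Consider a neuron lying in $\mathcal T_i^+$ at a step $t_1\in[s,s+W)$. Let $r_t$ be $r_0$ plus the length of its path since $t_1$. Within the window, $|\xi_t|\le r_t\lesssim\beta^4$. We claim that

$$\Psi(\xi_t)\ge\Psi_0\,(r_t/r_0)^{7/8}\qquad\text{for }t_1\le t\le s+2W.\tag{15}$$

Assume this at step $t$. By (5),

$$\langle\xi_t,\nabla\Psi(\xi_t)\rangle\ge\Psi(\xi_t)-PR/\beta\ge0.99\,\Psi(\xi_t).$$

Consequently

$$G_t:=|\nabla\Psi(\xi_t)|\ge\frac{0.99\,\Psi(\xi_t)}{|\xi_t|}\gtrsim r_t^{-1/8}\gtrsim\beta^{-1/2}.\tag{16}$$

By (14), the velocity $V_t=(\xi_{t+1}-\xi_t)/\eta$ is within $G_t/100$ of $\nabla\Psi(\xi_t)$. Taylor's theorem and (7) then give

$$\Psi(\xi_{t+1})-\Psi(\xi_t)\ge0.97\,\eta G_t|V_t|\ge\tfrac78\,\Psi(\xi_t)\,\frac{r_{t+1}-r_t}{r_t}.\tag{17}$$

Bernoulli's inequality proves (15) at step $t+1$. In particular $|V_t|\gtrsim\beta^{-1/2}$ throughout the second half of the window.

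*Step 3: many different neurons arrive.* After a neuron's first visit to $\mathcal T_i^+$ in $[s,s+W)$, its value of $\Psi$ increases at every step of the window. At each visit it increases by $\gtrsim\eta$, by (17) and the first inequality of (16). Since $\Psi\lesssim1$ on $\mathcal T_i^+$, each neuron makes $\lesssim1/\eta$ visits.

By Theorem 4.8, the total number of visits during $[s,s+W)$ is $\gtrsim m\beta^{-17}W$. So a fraction $\gtrsim\beta^{-17}W\eta\ge\beta^{-13}$ of the neurons makes at least one visit. By Step 2, these neurons contribute

$$\gtrsim\beta^{-13}\cdot\eta W\cdot\beta^{-1}\ge\beta^{-10}$$

to the left side of (13). This forces $\beta\lesssim1$, contradicting $\beta\ge S^C$ for large $C$.

Hence $\ell_M\le\epsilon_0$. By (2), $1+\|\boldsymbol\xi_M\|\le\beta^8$, and Proposition 4.9 with $t_0=M$ and $r_*=\beta^8$ completes the proof. ∎

**Proof of Corollary 6.1.** Apply Theorem 5.1 with the identity head, $\beta=s$ and $\gamma=s^2$, to the weights divided by $s$. A Euclidean learning rate of $1$ corresponds to $\eta=1/(ms^2)$. By Proposition 4.5 one can take $S=\mathrm{poly}(N,d)$ and $m=\lceil S^C\rceil$. Solving the resulting bound for $t$ gives the step count. ∎

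**Proof of Proposition 6.2.** Clearly $|x_i|=1$. For $i\ne j$, the inner product $\langle x_i,x_j\rangle$ is the average of $k$ independent variables $\cos\langle g_l,\bar x_i-\bar x_j\rangle$, each of mean at most $e^{-2}$. By Hoeffding's inequality it exceeds $1/2$ with probability at most $e^{-k/16}$. A union bound over pairs finishes the proof. ∎
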